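# Incentivizing k Levels of Unknown Difficulty: Minimax Regret of the k-MAB Problem with a Hidden Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform uses one budget to incentivize users whose tasks belong to $k$ levels of difficulty. Some levels are easier than others, but the platform may not know which. We determine how much such a hidden order helps. Suppose that the levels form an unknown partial order of width $w$ and that the achievable utility is at most $U$. Up to logarithmic factors, the minimax regret of truthful, budget-feasible posted prices is
$$\min\{U,\ k^{1/3}U^{2/3},\ w^{1/4}U^{3/4}+\sqrt{wkU}\},$$
and that of the $k$-MAB problem with $m$ arms is
$$\min\{U,\ \sqrt{kmU},\ (wm)^{1/3}U^{2/3}+\sqrt{wkU}\}.$$
Thus the mere existence of an order makes the costs of many levels and many arms add instead of multiply. The upper bounds hold for every budget. They are attained in polynomial time by a mechanism that never estimates the order, and in which the levels share successful offers through Pólya urns.

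**Index Terms**—Multi-armed bandits, incentivizing mechanism, budget feasibility, stochastic dominance, minimax regret

## 1 Introduction

Sharing platforms pay their users to perform small tasks, such as returning a bike to another station. The payment that a user requires depends on weather, distance, location and other conditions. Separating these conditions allows better prices, but it leaves fewer users from whom to learn each price.

Zhou, Wei, Wang and Yang [1] model this situation by $k$ multi-armed bandits that share a budget, which they call the $k$-MAB problem. They first assume that the levels are sorted by difficulty, so that every offer does at least as well on an easier level. They then remove this information and learn the levels separately.

Removing the information does not remove the order. A platform may be confident that its stations differ in how hard they are to serve, without knowing their ranking. Can it profit from this?

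The obvious approaches do not show that it can. The order says nothing about which arm is best at a given level, so all $m^k$ assignments of arms to levels remain possible. The levels need not form clusters, and their reward matrix can have full rank. A level may also have too few users to try each arm once.

We show that the platform can profit, and by how much. Table 1 gives the minimax regret up to logarithmic factors.

| | $m$ arms | continuous prices |
|---|---|---|
| no order ($w=k$) | $\sqrt{kmU}$ | $k^{1/3}U^{2/3}$ |
| **hidden order** | $(wm)^{1/3}U^{2/3}+\sqrt{wkU}$ | $w^{1/4}U^{3/4}+\sqrt{wkU}$ |
| order and arrival rates revealed | $(wm)^{1/3}U^{2/3}$ | $w^{1/4}U^{3/4}$ |

TABLE 1: Minimax regret. Every entry is capped by $U$ and by the first entry of its column.

For example, take $k=\sqrt U$ totally ordered levels and continuous prices. Without an order the regret is $U^{5/6}$. With a hidden order it is $U^{3/4}$, and revealing the order does not improve this exponent.

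This paper makes three contributions.

- We give a learning rule that exploits a hidden order, under any fixed sequence of arrivals. It needs no smoothness, rank or separation assumption.
- We turn it into a truthful mechanism with a hard budget. Its regret scales with the achievable utility, even when most offers are declined.
- We prove matching lower bounds for all $k$, $m$ and $w$, and show that not knowing the order adds the term $\sqrt{wkU}$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 analyzes the learning rule, and Section 5 adds the budget. Section 6 proves the minimax rates. Section 7 concludes.

## 2 Related Works

### 2.1 Incentivizing Mechanisms

Budget-feasible mechanisms are introduced in [2], and online posted prices under a budget are studied in [3], [4]. In [5], the authors treat procurement from one population as a bandit problem with knapsacks and compete with the optimal dynamic policy. In [1], the authors consider $k$ levels, compare fixed and varied incentives, and state a gap-dependent regret bound. They do not consider an order that exists but is unknown.

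In [6], the authors establish the exponent $2/3$ for pricing to one population. Our lower bound uses their device of perturbing a curve on which many prices are equally good. In [7], [8], the authors study contextual pricing in which contexts shift a common noise distribution. Our levels may have distributions of different shapes.

Our treatment of the budget uses the Lagrangian approach of [9], [10], and bisection on the multiplier appears in [11]. We prove the version that we need, since our learning rule requires a fixed multiplier.

### 2.2 Multi-armed Bandits

In [12], the authors study budgeted contextual bandits with a policy class. With $n$ users and all $m^k$ policies, their bound is of order at least $\sqrt{kmn}$. In [13], the authors obtain the rate $n^{2/3}$ for two arms whose means are monotone in an observed context, which is a case of revealed order. Isotonic matrices with an unknown permutation are studied in [14], [15] as offline estimation problems.

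The closest works assume hidden clusters. In [16], [17], the levels fall into $r$ unknown groups with identical rewards. The regret $\tilde O(\sqrt{r^3(k+m)n})$ of [17] is improved in [18] to the optimal $\tilde O(\sqrt{r(k+m)n})$, using shared candidate arms and early stopping of tests. We also share arms and stop tests early.

In our problem, however, $r$ can equal $k$ even when $w=1$. Even if levels of similar value could be treated as identical, accuracy $\varepsilon$ would require $1/\varepsilon$ groups, giving regret $(k+m)^{1/3}n^{2/3}$. Our bound replaces $k^{1/3}n^{2/3}$ by $\sqrt{kn}$.

The idea that agents find a good object quickly by imitating successful peers comes from [19], [20]. The new step here is to index imitation by the reward that a level is trying to reach. A level then locates itself in the order without trying the arms of all other levels.

## 3 Preliminary

### 3.1 Motivation

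Suppose that the levels are totally ordered, and fix a target reward. Among the levels that can reach it, take the hardest. Its best arm reaches the target on every level that can reach it at all.

So each target has one arm that works for everyone who needs it. The levels can search for these arms jointly. What remains for an individual level is to find the highest target it can reach, which is a search over one number.

### 3.2 System Model

Users $t=1,\dots,n$ arrive one at a time. The platform observes the level $i_t\in[k]$ of user $t$, drawn independently from an unknown distribution $\pi$. It offers an arm $a$ with a known price $v(a)\ge0$. The user accepts with an unknown probability $P_{i_t}(a)$, independently of the past.

An acceptance adds one to the *utility* and costs $v(a)$. Total payments may never exceed the budget $B>0$. The platform may skip a user, which we regard as an additional free arm that is never accepted.

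**Definition 1.** *Arms. In the finite model there are $m\ge2$ arms. In the price model every price $v\ge0$ is an arm, and $P_i$ is the distribution function of the private cost at level $i$.*

Each user receives one take-it-or-leave-it offer that does not depend on her cost. Hence all our mechanisms are truthful.

**Definition 2.** *Hidden order. Level $i$ is easier than level $i'$ if $P_i(a)\ge P_{i'}(a)$ for all $a$. The width is at most $w$ if the levels can be partitioned into at most $w$ chains under this relation. The mechanism knows $w$ but not the chains.*

The case $w=1$ is condition (1) of [1] with the levels permuted arbitrarily. The case $w=k$ imposes no condition.

A *stationary policy* $\varphi$ maps each level to a distribution over arms. Let $u(\varphi)$ and $p(\varphi)$ be its expected utility and payment per user, and put
$$\mathrm{LP}=n\sup\{u(\varphi):p(\varphi)\le B/n\}.$$
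Let $\mathrm{OPT}$ be the optimal expected utility of a mechanism that knows $\pi$ and $P$. Averaging its offers over time gives $\mathrm{OPT}\le\mathrm{LP}$.

**Definition 3.** *Regret. The regret of a mechanism is $\mathrm{OPT}$ minus its expected utility. For a given integer $U\le n$, the minimax regret is taken over instances of width at most $w$ with $\mathrm{LP}\le U$.*

The choice $U=n$ is always valid. For $\lambda\ge0$, define
$$\mu^\lambda(i,a)=(1-\lambda v(a))P_i(a),\qquad \mu_i^\lambda=\sup_a\mu^\lambda(i,a),\qquad \Psi(\lambda)=\sum_i\pi_i\mu_i^\lambda .$$
Skipping is strictly feasible, so Lagrangian duality gives
$$\mathrm{LP}=\inf_{\lambda\ge0}\{\lambda B+n\Psi(\lambda)\}.\tag{1}$$

We assume that $n$ exceeds an absolute constant and put $\ell=\lceil10\ln n\rceil$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\ell$.

**Lemma 1.** *Each of the following fails with probability at most $2e^{-\ell}$.*

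*(a) The average $\hat\mu$ of $q$ i.i.d. variables in $[0,1]$ with mean $\mu$ satisfies $|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{\ell/q}$.*

*(b) Let $A_\tau$ be the partial sums of an adapted sequence in $[0,1]$, and $\bar A_\tau$ the partial sums of its conditional means. For fixed $\alpha\in(0,1]$, we have $|A_\tau-\bar A_\tau|\le\alpha\bar A_\tau+\ell/\alpha$ for all $\tau$. In particular, with $\alpha=1/2$, each sum is at most twice the other plus $4\ell$.*

*Proof.* Part (a) follows from the Chernoff–Hoeffding bound and $\mathrm{KL}(x\|y)\ge(\sqrt x-\sqrt y)^2$. For (b), a variable $Z\in[0,1]$ satisfies $\mathbb Ee^{\pm\alpha Z}\le\exp((\pm\alpha+\alpha^2)\mathbb EZ)$. Apply Ville's inequality to the two resulting supermartingales. □

## 4 Mechanism and Analysis

In this section there is no budget, and the sequence of levels is arbitrary but fixed in advance. There are $m$ arms. Playing $a$ at level $i$ returns an independent reward in $[0,1]$, whose law depends only on $(i,a)$ and whose mean is $\mu(i,a)$. The rows of $\mu$ are covered by $w$ chains. Write
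$$\mu_i=\max_a\mu(i,a),\qquad f(i,a)=\sqrt{\mu(i,a)},\qquad f_i=\sqrt{\mu_i}.$$

**Lemma 2.** *For every $y$ there is a set of at most $\min\{w,m\}$ arms such that each level with $f_i\ge y$ has $f(i,a)\ge y$ for some arm $a$ in the set.*

*Proof.* In each chain, take a best arm of the hardest level with $f_i\ge y$, if there is one. □

This is our only use of the order in this section. We therefore replace $w$ by $\min\{w,m\}$.

**Algorithm 1: Urn climbing**

*Input:* $w$ and an integer $J\ge1$. Let $S=\lceil\log_2n\rceil\le\ell$.

For each $s\in[S]$ and $j\in[J]$, create an urn $(s,j)$ containing one ball for each arm. All levels share the urns. Level $i$ holds an *incumbent* arm, initially arbitrary, and a *score* $x_i$, initially $0$.

The users of level $i$ are divided into *epochs*, during which $x_i$ is constant. Within an epoch they are dealt cyclically to *tracks* $1,\dots,S$. On track $s$, put
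$$\delta=2^{-s},\quad N=\ell/\delta^2,\quad j=\lfloor x_i/\delta\rfloor+1,\quad y=j\delta,\quad H=wN\lceil J/j\rceil .$$
If $j>J$, the track plays the incumbent. Otherwise its users are divided into consecutive *slots* of $H$ users, each run as follows.

1. At the first user, draw $w$ balls with replacement from urn $(s,j)$.
2. Test the drawn arms in turn, each on its own group of $N$ users. Let $\hat\mu_q$ be the average reward after $q$ plays in a test. Drop the arm as soon as $\sqrt{\hat\mu_q}+\sqrt{\ell/q}<y$. It *passes* if it is never dropped and $\sqrt{\hat\mu_N}\ge y+\delta$. Every user not needed for a test receives the incumbent.
3. After all $H$ users, the slot is *completed*. It *fails* if no arm passed. Otherwise it *succeeds*: the first passing arm becomes the incumbent, $x_i$ becomes $y$, and one ball of that arm is added to urn $(s,j)$. A success ends the epoch, and the level's other unfinished slots are abandoned.

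Let $\mathcal A$ be the event that Lemma 1(a) holds for every running average in every test. It fails with probability at most $2n^2e^{-\ell}$. On $\mathcal A$, a passing arm has $f(i,a)\ge y$. Hence the incumbent always has mean at least $x_i^2$, and $x_i\le f_i$.

Fix a time $\tau\le n$. All counts below refer to the first $\tau$ users. Let $g_t=f_{i_t}-x_{i_t}$ be the *deficit* when user $t$ arrives, and put
$$V=\sum_{t\le\tau}\mu_{i_t},\qquad G=\sum_{t\le\tau}f_{i_t}g_t,\qquad \mathrm{Reg}=\sum_{t\le\tau}\big(\mu_{i_t}-\mu(i_t,a_t)\big).$$
Let $Q$ be the number of successes, so there are at most $k+Q$ epochs. A slot is *critical* if $3\delta\le f_i-x_i<6\delta$. Let $F$ be the number of failed critical slots.

**Lemma 3.** *On $\mathcal A$, we have $\mathrm{Reg}\le2G+20V/J+5\ell^2wJ(k+Q)$.*

*Proof.* Split the loss of a round into $f_i^2-x_i^2$ and $x_i^2-\mu(i,a_t)$. The first parts sum to at most $2G$. The second part can be positive only when an arm with $f(i,a)<x_i$ is being tested.

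Suppose that this test has made $q\le N$ plays. If $q\ge2$, the arm survived play $q-1$, so $y-f(i,a)\le2\sqrt{\ell/(q-1)}$. Since $x_i<y$, the test costs
$$q\big(x_i^2-\mu(i,a)\big)\le1+4y\sqrt{\ell N}\le5j\ell .$$
It also costs at most $20N\mu_i/j$. For $j=1$ this follows from $x_i^2\le\mu_i$. For $j\ge2$ it follows from $f_i\ge x_i\ge y/2$ and $j\ell=Ny^2/j$.

Thus a completed slot costs at most $20H\mu_i/J$, and these costs sum to at most $20V/J$. Each epoch has at most $S$ uncompleted slots, and each of them costs at most $5wJ\ell$. □

**Lemma 4.** *On $\mathcal A$, we have $G\le3+6V/J+84\ell^2wJ(F+k+2Q)$.*

*Proof.* Epochs with deficit $g<3\cdot2^{-S}$ contribute at most $3$ in total. Epochs with $g\le6f_i/J$ contribute at most $6V/J$.

Any other epoch has a track with $3\delta\le g<6\delta$. On this track $y\le f_i<J\delta$, so $j\le J$ and the track runs critical slots. Moreover $f_i<y+6\delta\le7y$ and $H\le2wNJ/j$.

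If the track completes $\nu$ slots, the epoch has at most $(\nu+1)SH$ users. Each contributes at most $42y\delta$ to $G$, so the epoch contributes at most $84\ell^2wJ(\nu+1)$. The numbers $\nu+1$ sum to at most $(F+Q)+(k+Q)$. □

A level could succeed many times by taking small steps. The next lemma shows that this cannot happen often unless $G$ is large.

**Lemma 5.** *On $\mathcal A$, every integer $C\ge1$ satisfies $Q\le C\ell k+G/(C\ell wJ)$.*

*Proof.* A successful slot has $y\le f_i$. If its deficit is at least $C\delta$, its users contribute at least $Hy\,C\delta\ge C\ell wJ$ to $G$.

Otherwise $y$ is a multiple of $\delta$ in $(f_i-C\delta,f_i]$. Scores strictly increase, so this occurs at most $C$ times for each level and track. □

The next lemma is where the levels help one another.

**Lemma 6.** *Except with probability $2(4\ell n+1)e^{-\ell}$, for all $\tau\le n$,*
$$F=O\Big(\ell^2k+\ell Q+\frac{\ell^2m}{w}\min\{k,wJ\}\Big).$$

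*Proof.* A critical slot has $y\in(f_i-6\delta,\ f_i-2\delta]$. Call a level and an urn *matched* if the level occurs in the sequence and the urn's target $y$ lies in this interval. Each level is matched to at most $4S$ urns.

For each urn $\kappa$, apply Lemma 2 at $y+2\delta$. This assigns to every matched level a *guide* arm with $f(i,a)\ge y+2\delta$. Let $w_\kappa\le w$ be the number of distinct guides at $\kappa$. Then
$$\sum_\kappa w_\kappa\le4\ell\min\{k,wJ\},\tag{2}$$
and at most $4\ell n$ urns have $w_\kappa>0$.

*Part I: Order of exposure.* Slots overlap in time, so we must choose the filtration carefully. Give each user an independent seed. If a slot starts at that user, the seed generates all of its draws and test rewards.

Scores and urns change only when a slot is completed. The length of a slot does not depend on its test results. List the completed slots in order of completion. The seeds of the earlier slots in this list then determine the level, track, start and end of the next slot, as well as the contents of its urn throughout. The seed of that next slot is independent of them. All probabilities below are conditional on these earlier seeds.

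*Part II: Stale slots.* For a completed critical slot, let $r_0$ and $r_1$ be the numbers of balls of its guide in its urn at its start and just before its end. Call it *stale* if $r_1>2r_0$.

The slots of one level at one urn occupy disjoint time intervals. The number of guide balls never decreases and lies in $[1,n+1]$. Each matched pair therefore has at most $\ell$ stale slots, for a total of at most $4\ell^2k$.

*Part III: Other critical slots.* Consider a completed critical slot that is not stale. Let $W$ be the number of balls in its urn just before its end. Its $w$ tests, including their draws, pass independently with a common probability $\beta$.

The guide passes whenever all its running averages satisfy Lemma 1(a). Since $N\le n$, this has probability at least $1/2$. Thus each test draws the guide and passes with probability at least $r_1/(4W)$. Consequently
$$\Pr(\text{the slot adds its guide})\ge\frac{r_1}{4W}\sum_{q=0}^{w-1}(1-\beta)^q\ge\frac{wr_1}{4W}\Pr(\text{the slot fails}).\tag{3}$$

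Put $Z=1/r_1$ if the slot adds its guide, and $Z=0$ otherwise. For a fixed urn and guide, the nonzero values of $Z$ are distinct terms of the harmonic series up to $1/n$. So the values of $Z$ at urn $\kappa$ sum to at most $w_\kappa\ell$. By Lemma 1(b), their conditional means sum to at most $6w_\kappa\ell$.

Let $Q_\kappa$ be the number of successes at $\kappa$ by time $\tau$, so that $W\le m+Q_\kappa$. By (3), the conditional failure probabilities of the slots under consideration sum to at most
$$\sum_\kappa\frac{24\ell w_\kappa(m+Q_\kappa)}{w}\le24\ell Q+\frac{24\ell m}{w}\sum_\kappa w_\kappa .$$
Apply Lemma 1(b) to the failure indicators, use (2), and add the stale slots. □

**Theorem 1.** *With probability at least $1-n^{-3}$, Algorithm 1 satisfies, for all $\tau\le n$,*
$$\mathrm{Reg}=O\Big(\frac VJ+\ell^6J\min\{km,\ wk+wmJ\}\Big).$$

*Proof.* With this probability, both $\mathcal A$ and Lemma 6 hold. Put $X=J(wk+m\min\{k,wJ\})$. Lemmas 4 and 6 give, for an absolute constant $c\ge1$,
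$$G\le c\big(V/J+\ell^4X+\ell^3wJQ\big).$$
Lemma 5 with $C=\lceil2c\ell^2\rceil$ gives
$$c\ell^3wJQ\le O(\ell^6X)+G/2 .$$
Hence both $G$ and $\ell^3wJQ$ are $O(V/J+\ell^6X)$. Lemma 3 gives the same bound for $\mathrm{Reg}$. Finally, $w\le m$ implies $X\le2J\min\{km,\ wk+wmJ\}$. □

## 5 *k*-Level Incentivizing Mechanism

We return to the model of Section 3. Rescale money so that $B=U$, and put $\rho=U/n\le1$ and $D=\mathrm{LP}/n\le\rho$.

**Definition 4.** *Learner. A $(\gamma,\Gamma)$-learner takes $\lambda\in(0,1]$ and offers only prices at most $1/\lambda$. For every fixed sequence of levels, with probability at least $1-n^{-3}$, it satisfies*
$$\sum_{t\le\tau}\big(\mu^\lambda_{i_t}-\mu^\lambda(i_t,a_t)\big)\le\gamma\sum_{t\le\tau}\mu^\lambda_{i_t}+\Gamma\qquad\text{for all }\tau\le n.$$

Fix such a learner with $\gamma\le1/2$. For a sufficiently large absolute constant $c$, put
$$R=c(\gamma U+\Gamma+\sqrt{U\ell}+\ell),\qquad L=100\ell,\qquad K=50L .$$

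The *excess* $E(t)$ is the amount paid in the first $t$ rounds minus $\rho t$. The remaining budget is therefore $\rho(n-t)-E(t)$. Let $u_t$ and $p_t$ be the expected utility and payment in round $t$, given everything before user $t$ arrives. Put $e_t=p_t-\rho$ and $e(\varphi)=p(\varphi)-\rho$.

The *frozen policy* of a run picks one of its rounds uniformly and treats the current user as the learner would have in that round. It is stationary. Its values of $u$ and $e$ are the averages of $u_t$ and $e_t$ over the run.

**Algorithm 2: Budget control**

Maintain an interval $[\underline\lambda,\overline\lambda]$, initially $[0,1]$, and two policies called the *saver* and the *spender*, each with a *speed*. Initially the saver always skips and has speed $\rho$, and there is no spender. At all times, let $\sigma$ be the smallest existing speed and put
$$d=\overline\lambda-\underline\lambda,\qquad \lambda=(\underline\lambda+\overline\lambda)/2,\qquad\theta=8R/d,\qquad z=R/\overline\lambda .$$

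1. *Search.* While $n\sigma>K\theta$, run a *stage*. Start a fresh learner at $\lambda$. Stop when the excess $\Delta$ accumulated in this stage satisfies $|\Delta|\ge\theta$, or after $\lfloor n/L\rfloor$ rounds. Let $\tau$ be the length of the stage and $\varphi$ its frozen policy.
   - If $\Delta\ge\theta$, make $\varphi$ the spender with speed $\theta/\tau$, and raise $\underline\lambda$ by $d/4$.
   - If $\Delta\le-\theta$, make $\varphi$ the saver with speed $\theta/\tau$, and lower $\overline\lambda$ by $d/4$.
   - Otherwise the stage *times out*. End the search, and *replay* $\varphi$ while more than $\lceil K\theta/\sigma\rceil$ rounds remain.
2. *Closing.* In each remaining round, use the spender if it exists and the current excess is at most $-3z$. Otherwise use the saver.

Quit if the utility reaches $U$. Skip any offer whose price exceeds the remaining budget.

**Theorem 2.** *Algorithm 2 is budget-feasible. With probability at least $1-1/n$, its utility is at least $\mathrm{LP}-O(\ell R)$.*

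*Proof.* The last rule ensures feasibility. We analyze the process without that rule and show that, on a good event, the rule is never needed. We may assume $U>8KR$, since otherwise the claim is trivial. Then at least one stage is run, and $\lfloor n/L\rfloor\ge n/(2L)$.

*Part I: The good event.* The excess falls by at most $\rho$ per round, so every saver has speed at most $\rho$. Thus $\sigma\le\rho$, and every stage has $K\theta<U$. Since $\theta$ grows by a factor $4/3$ between stages, there are at most $\ell$ stages. They take at most $n/100$ rounds.

Every multiplier used so far is at least $\overline\lambda/2$. So every price offered is at most $2/\overline\lambda\le z\le\theta/8$.

With probability at least $1-1/n$, the following hold until the process ends.

- (a) The utility is at least $\sum u_t-R$.
- (b) On every time interval with constant $\overline\lambda$, the change in $E$ differs from $\sum e_t$ by at most $R/\overline\lambda$.
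- (c) In every stage, $\sum(u_t-D-\lambda e_t)\ge-R$.

For (a) and (b), use the acceptance indicators and the payments multiplied by $\overline\lambda/2$. Both lie in $[0,1]$ and sum to at most $U$. Apply Lemma 1(b) from every starting time, first with $\alpha=1/2$ and then with $\alpha^2=\ell/(2U+4\ell)$. The deviations are at most $2\sqrt{\ell(2U+4\ell)}\le R/2$.

For (c), Lemma 1(b) gives $\sum\mu^\lambda(i_t,a_t)\le2U+4\ell$ in each stage. Since $\gamma\le1/2$, the sum on the left of Definition 4 is at most $2\gamma(2U+4\ell)+2\Gamma$. Its terms lie in $[0,1]$. By (1), their conditional means are
$$\Psi(\lambda)-u_t+\lambda p_t\ge D+\lambda e_t-u_t .$$
Another use of Lemma 1(b) gives (c). We now work on this event.

*Part II: The two policies.* Throughout a stage, $|\Delta|\le\theta+z\le9\theta/8$. If the stage does not time out, (b) shows that $e(\varphi)$ has the sign of $\Delta$, and that $|e(\varphi)|$ is within a factor $2$ of the speed $\theta/\tau$. Hence $R/\tau\le d|e(\varphi)|/4$. By (c), after the interval is updated,
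$$u(\varphi)\ge D+\underline\lambda\,e(\varphi)\ \text{ for the spender},\qquad u(\varphi)\ge D+\overline\lambda\,e(\varphi)\ \text{ for the saver}.\tag{4}$$
The initial saver also satisfies (4), because $D\le\rho$.

During the search, summing a geometric series gives $|E(t)|\le5\theta<5U/K$. So all offers in the search are affordable.

From now on, $\underline\lambda,\overline\lambda,d,\theta,z,\sigma$ denote their final values. Let closing consist of the last $n'$ rounds, and put $t_0=n-n'$. We claim that
$$8\theta\le n'\sigma\le2K\theta,\qquad |E(t)|\le n'\sigma/8\quad(t\le t_0).\tag{5}$$
The bound $n'\sigma\le2K\theta$ follows from the exit rules. For the rest, there are two cases.

- Without a timeout, each speed is at least $L/n$ times the threshold $3\theta/4$ of the last stage. Hence $n'\sigma\ge3L\theta/8\ge40\theta$, while $|E(t)|\le5\theta$.
- With a timeout, $n\sigma>K\theta$ gives $n'\sigma\ge K\theta/2=25L\theta$. The replayed policy has $n|e(\varphi)|\le9L\theta/4$ by (b). A second use of (b) gives $|E(t)|\le3L\theta$.

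This proves (5). During replay, $E(t)+z\le n'\sigma\le\rho(n-t)$, so these offers are affordable too.

*Part III: Closing.* We show that $E(t)\le\rho(n-t)-z$ for $t\ge t_0$, which makes all remaining offers affordable.

Suppose that the spender has been used in closing. Just after its last use, $E\le-2z$. Only the saver has been used since, so (b) gives $E(t)\le-z$.

Suppose instead that only the saver has been used. It has $\sigma/2\le-e\le\rho$, so (b) and (5) give
$$E(t)\le n'\sigma/8-n'\sigma/2+\rho(n-t)+z\le\rho(n-t)-z .$$

If the mechanism quits, its utility is $U\ge\mathrm{LP}$. Assume that it does not quit.

If a spender exists, then $E(n)\ge-5z$. Indeed, just after the last use of the saver in closing we have $E>-4z$, and (b) applies to the remaining rounds. If the saver is never used, (b) and (5) give $E(n)\ge0$.

Let $Y$ be the sum of $|e_t|$ over the saver's rounds in closing. If the saver has speed $\sigma$, then $Y\le2n'\sigma$. Otherwise the spender has speed $\sigma$, and (b) gives $Y\le2n'\sigma+E(t_0)-E(n)+z$. In both cases,
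$$Y\le3n'\sigma\le6K\theta.\tag{6}$$

*Part IV: Utility.* Let $\lambda_t$ be the stage's multiplier during a stage or its replay. In closing, let it be $\underline\lambda$ for the spender and $\overline\lambda$ for the saver. Replay repeats the error in (c) at most $2L$ times. So (c) and (4) give
$$\sum_tu_t\ge\mathrm{LP}+\underline\lambda\sum_te_t+\sum_t(\lambda_t-\underline\lambda)e_t-(\ell+2L)R .$$

If there is no spender, then $\underline\lambda=0$. Otherwise, (b) on at most $\ell+1$ intervals and $E(n)\ge-5z$ give $\underline\lambda\sum e_t\ge-(\ell+6)R$.

In the last sum, the rounds of a stage have $|\lambda_t-\underline\lambda|$ at most that stage's $d$, and $|\sum e_t|$ at most $5/4$ times that stage's $\theta$. Each stage thus contributes at most $10R$ in absolute value. Replay contributes at most $18LR$, and closing at most $dY\le48KR$ by (6). Together with (a), this proves the theorem. □

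## 6 Minimax Regret of k-MAB

Define
$$\Phi=\begin{cases}\min\{U,\ \sqrt{kmU},\ (wm)^{1/3}U^{2/3}+\sqrt{wkU}\}&\text{in the finite model},\\[2pt] \min\{U,\ k^{1/3}U^{2/3},\ w^{1/4}U^{3/4}+\sqrt{wkU}\}&\text{in the price model}.\end{cases}$$

**Theorem 3.** *In both models and for every budget, there is a truthful, budget-feasible, polynomial-time mechanism whose expected utility is at least $\mathrm{LP}-\tilde O(\Phi)$ on every instance of width at most $w$ with $\mathrm{LP}\le U$.*

*Proof.* In the finite model, given $\lambda$, keep the skip and the arms with $\lambda v(a)\le1$. Run Algorithm 1 with reward $1-\lambda v(a)$ for an acceptance and $0$ otherwise. Multiplying columns by nonnegative numbers preserves the chains. By Theorem 1, this is a learner with
$$\gamma=O(1/J),\qquad\Gamma=\tilde O(J\min\{km,\ wk+wmJ\}).$$

In the price model, use the prices $v$ with $1-\lambda v=(1-1/J)^a$ for $a=0,\dots,\lceil J\ln n\rceil$. Consider any price with $1-\lambda v\ge1/n$. Rounding it up to this grid does not lower the acceptance probability, and keeps at least a fraction $1-1/J$ of its reward. Any other price earns at most $1/n$ per user. So we obtain a learner with the same parameters and $m=O(J\ell)$.

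For $J$ above an absolute constant we have $\gamma\le1/2$. Theorem 2 then bounds the expected loss against $\mathrm{LP}$ by
$$\tilde O\big(U/J+J\min\{km,\ wk+wmJ\}\big),\tag{7}$$
where $m$ is replaced by $J$ in the price model. The term $\sqrt U$ is absorbed by $U/J+J$.

Taking $J=\lceil U/\Phi\rceil$ makes (7) equal to $\tilde O(\Phi)$. If this $J$ is below the required constant, then $U=O(\Phi)$ and the claim is trivial. □

**Theorem 4.** *There are absolute constants $c_0,U_0>0$ such that the minimax regret in both models is at least $c_0\Phi$, for all $k\ge2$, $1\le w\le k$, $U_0\le U\le n$ and $B>0$.*

*Proof.* Put $\eta=\Phi/(6U)\le1/6$ and $b=U/(20n)$.

*Part I: A hard family.* Let $k_0\le k-1$ and $m_0\ge2$ satisfy
$$\eta^2U\le k_0m_0/2.\tag{8}$$
Each of $k_0$ levels arrives with probability $1/(2k_0)$. The other levels are dummies with reward zero and total probability $1/2$.

Level $i\le k_0$ has a baseline $b_i\in[b,3b]$ and an independently drawn best arm $a_i^*$. This arm is $1$ with probability $1/2$, and is otherwise uniform on $\{2,\dots,m_0\}$. Set
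$$\mu(i,1)=(1+\eta/2)b_i,\qquad \mu(i,a)=(1+\eta\,\mathbf 1\{a=a_i^*\})b_i\quad(2\le a\le m_0).$$
Playing $a$ reveals a Bernoulli variable with mean $\mu(i,a)/\zeta_a\le7b<1/2$, where the numbers $\zeta_a\in[1/2,1]$ are known.

Fix $i$ and the best arms of the other levels. Changing $a_i^*$ from $1$ to $a$ affects only plays of $a$ at level $i$. Each such play has KL divergence at most $12\eta^2b$, by $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$. Level $i$ has $n/(2k_0)$ users in expectation. So the divergence between the histories, averaged over $a$, is at most
$$\frac{12\eta^2bn}{2k_0(m_0-1)}\le\frac12 .$$

By Pinsker's inequality, the average total variation distance is at most $1/2$. Thus, whenever level $i$ arrives, the decision whether to play arm $1$ is wrong with probability at least $1/4$. A wrong decision loses at least $\eta b/2$. Averaged over the family,
$$\mathbb E\sum_t\big(\mu_{i_t}-\mu(i_t,a_t)\big)\ge n\eta b/16=\eta U/320.\tag{9}$$

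*Part II: The width.* Let $\bar m=m$ in the finite model. In the price model, let $\bar m=\lfloor1/(3\eta)\rfloor\ge\max\{2,1/(6\eta)\}$. The definition of $\Phi$ gives $\eta^2U\le k\bar m/9$. Consider the two summands in its last entry.

*Case A: $\sqrt{wkU}$ is the larger summand.* Then $\eta^2U\le wk/9$. Take $k_0=k-1$, $m_0=\min\{\bar m,w+1\}$ and $b_i=b$. A level with $a_i^*=1$ is at least as hard as every other non-dummy level. The remaining non-dummy levels have at most $w$ distinct rows, so the width is at most $w$.

*Case B: the other summand is larger.* Then $\eta^2U\le w\bar m/(9\eta)$. Take
$$k_0=\min\{k-1,\ w\lfloor1/\eta\rfloor\},\qquad m_0=\bar m,\qquad b_i=b(1+\eta)^{\lfloor(i-1)/w\rfloor}\le3b .$$
Level $i+w$ is easier than level $i$, whatever the best arms are. Again the width is at most $w$.

In both cases (8) holds, and the dummies can be appended to any chain.

*Part III: The finite model.* Take $\zeta_a=1$, $P_i(a)=\mu(i,a)$ and all prices equal to $B/n$. Arms beyond $m_0$ are never accepted. The budget never binds, and $\mathrm{OPT}=\mathrm{LP}\le2nb\le U$. So (9) is a lower bound on the regret.

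*Part IV: The price model.* Rescale money so that $B=U/2$. Put
$$\zeta_a=\tfrac34(1+\eta)^{1-a}\in[\tfrac12,\tfrac34],\qquad v_a=1-\zeta_a\quad(a\le m_0),\qquad v_{m_0+1}=1 .$$
Let $P_i(v)$ be $0$ below $v_1$, equal to $\mu(i,a)/\zeta_a$ on $[v_a,v_{a+1})$, and $1$ for $v\ge1$. This is a distribution function, because $\mu(i,a)\le(1+\eta)\mu(i,a+1)$. Dummy users have cost exactly $1$. The chains are preserved.

A price in $[v_a,v_{a+1})$ gives the feedback of arm $a$, and satisfies $(1-v)P_i(v)\le\mu(i,a)$, with equality at $v_a$. All other offers give no information and have $(1-v)P_i(v)\le0$. Hence $\Psi(1)=\sum_i\pi_i\mu_i$, and (1) gives $\mathrm{LP}\le B+2nb\le U$.

Utility equals total payment plus the sum of $1-v$ over accepted offers. By (9), every mechanism therefore falls short of $B+n\Psi(1)$ by at least $\eta U/320$, on average over the family.

An informed platform can offer $v_{a_i^*}$ at each level $i\le k_0$, which costs less than $B$ in expectation. It can also offer $1$ to dummies, with a probability chosen to make the expected total payment exactly $B$. Ignoring the budget, this earns $B+n\Psi(1)$ in expectation.

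The total payment has variance at most $B$, and every payment lies in $[1/4,1]$. Stopping when less than one unit of budget remains thus loses at most $4(\sqrt B+1)$ in expectation. So some instance has regret at least $\Phi/1920-4\sqrt U-4$. Since $\Phi\ge U^{2/3}$, the theorem follows for large $U_0$. □

Finally, we compare with a platform that knows the order. Let $\Phi_0$ be $\Phi$ with the summand $\sqrt{wkU}$ deleted.

**Theorem 5.** *Under the conditions of Theorem 4, suppose that $\pi$ and a partition into ordered chains are revealed. Then the minimax regret is $\tilde\Theta(\Phi_0)$.*

*Proof.* For the lower bound, use Case B with $\eta=\Phi_0/(6U)$. Its chains and arrival rates do not depend on the best arms.

For the upper bound, lay out each chain on the half-line from easiest to hardest, giving level $i$ an interval of length $\pi_i$. Assign each user a uniform point of her level's interval. Cut at the points $(1+1/J)^q/n$ for $q\ge0$, and regard the pieces as $O(wJ\ell)$ new levels.

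Fix $\lambda\ge0$ and a chain. Let $h(\xi)$ be the value $\mu_i^\lambda$ at position $\xi$, and zero beyond the chain. For $\xi\ge1/n$, every level in the piece containing $\xi$ is easier than the level at $(1+1/J)\xi$, if there is one. So that piece has value at least $h((1+1/J)\xi)$.

Integrating and summing over chains, the new value of $\Psi(\lambda)$ is at least $(\Psi(\lambda)-2w/n)/(1+1/J)$. By (1), merging lowers $\mathrm{LP}$ by at most $U/J+2w$, and it cannot raise it.

Applying (7) to the new levels gives regret $\tilde O(U/J+wmJ^2)$, with $m$ replaced by $J$ in the price model. Optimize $J$, and use Theorem 3 instead when its bound is smaller. □

## 7 Conclusion

We determined, up to powers of $\ln n$, the minimax regret of budgeted incentives and of the $k$-MAB problem under a hidden order of difficulty. The order is useful even though the mechanism never estimates it. For posted prices, revealing it saves only logarithmic factors as long as $k\le\sqrt{U/w}$.

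The mechanism takes upper bounds on the width and the utility as inputs, and its budget control assumes independent arrivals. We have not optimized the logarithmic factors. Adapting to an unknown width, and handling levels that users report strategically, are left open.
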